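# The Price of Sparsity in Anonymous Stochastic Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anonymous stochastic routing model of Erturk and Xu, an agent travels through an undirected network to a uniformly random secret goal. Each of her steps is replaced by a random one with probability $\varepsilon$, and an adversary who sees the trajectory guesses the goal. Without noise, a delay budget $w$ buys a prediction risk of about $1/(2w)$. We determine how much noise adds to this on the best network of average degree at most $d$, over an unlimited horizon. For $d\ge4$ and $w\to\infty$, the risk is multiplied by $1+\Theta(\min\{1,\varepsilon/((1-\varepsilon)d)\})$. If moreover $\varepsilon\to1$ and $(1-\varepsilon)d\to\infty$, the factor is $1+(1+o(1))/(2(1-\varepsilon)d)$. For fixed $\varepsilon$, the delay overhead can be kept bounded if and only if $d=\Omega(w)$. The earlier design used average degree much larger than $\sqrt n$ on $n$ vertices. Ours, which contain hubs, have average degree independent of $n$. We also show that at any risk $q\le\min\{1-\varepsilon,1/4\}$, every network has overhead $\Omega(\varepsilon q/(1-\varepsilon)^2)$, the order known for the complete graph. These results give the noise-dependent lower bounds for non-complete graphs that Erturk and Xu asked for.

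*Keywords*: anonymity, stochastic routing, network design, lower bounds, biased random walk.

## 1 Introduction

A courier who is being watched can conceal her customer by calling on many others. If her movements are also disturbed at random, she may hope that the unplanned calls will serve as decoys too. Erturk and Xu (2019) formalized this idea, which they call noise harnessing. An agent walks on a graph to a secret goal, and each step goes to a random neighbor with probability $\varepsilon$. Her **delay** is the expected time to reach the goal. Her **prediction risk** is the probability that an observer of the whole trajectory identifies the goal.

Even without noise, risk $q$ requires delay at least $\frac1{2q}+\frac12$, the mean position in a list of $1/q$ equally likely candidates. We call any additional delay the **overhead**. On a large complete graph, the Water-Filling Strategy of Erturk and Xu has overhead
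$$
\frac{\varepsilon q}{2(1-\varepsilon)^2},\tag{1}
$$
up to rounding. They also design $n$-vertex networks of any average degree $d\gg\sqrt n$ on which the overhead stays bounded as $q\to0$.

For non-complete graphs, their only lower bound is inherited from the noiseless model. They leave open whether a bound depending on $\varepsilon$ can be proved, and they point out that it is unclear whether removing edges hurts the agent at all. Fewer edges restrict her, but they restrict the noise as well.

This paper proves such bounds for all networks and gives constructions that match them. For small $q$, the best network of average degree $d$ satisfies
$$
\frac{\text{overhead}}{\text{delay}}=\Theta\left(\min\left\{1,\frac{\varepsilon}{(1-\varepsilon)d}\right\}\right).\tag{2}
$$
At a fixed average degree, the cost of noise is therefore multiplicative under every design.

### 1.1 Why does sparsity matter: near misses

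A random step returns to the previous vertex with probability about $1/d$. This suggests that a fraction $\varepsilon/d$ of the time is wasted. At high noise, Eq. (2) is much larger, for the following reason.

An attempt to step onto the goal succeeds with probability about $1-\varepsilon$. Before she arrives, the agent must therefore pass through the goal's neighborhood about $1/(1-\varepsilon)$ times. The adversary sees these near misses, so a decoy is credible only if it has a similar history. A random step from such a decoy lands on an already visited neighbor with probability about $1/((1-\varepsilon)d)$, and that step supplies no new decoy.

A network designer can try to escape this argument. The near misses could all occur at one hub, or low-degree neighbors could let the noise itself deliver the agent to her goal. The main step of our proof shows that a strategy with few wasted steps can rarely arrive in either way, whatever the degrees.

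### 1.2 Summary of Main Results

Formal statements are in Section 3. Here the horizon is unlimited and $d\ge4$.

**1. A lower bound for every network** (Theorem 1). For $q\le\min\{1-\varepsilon,1/4\}$, no network improves on Eq. (1) by more than an absolute constant factor.

**2. A lower bound for sparse networks** (Theorem 2). For $q\le1/64$, every network of average degree at most $d$ has overhead at least of the order in Eq. (2). No assumption is made on its size, diameter or degree distribution.

**3. Matching designs** (Theorem 3 and Corollary 1). Two constructions attain Eq. (2) as $q\to0$. The first shows that, for fixed $\varepsilon$, an average degree proportional to the delay suffices for bounded overhead. Theorem 2 shows that it is necessary. The second attains the optimal constant $1/2$ in Eq. (2) when $\varepsilon\to1$ and $(1-\varepsilon)d\to\infty$.

## 2 Model

We use the model of Erturk and Xu (2019).

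**Model primitives.** A *network* is a finite connected undirected graph $G=(\mathcal V,\mathcal E)$ without multiple edges, together with a start vertex $x_0$. Loops are allowed. Let $n=|\mathcal V|$, let $\mathcal N(v)$ be the neighborhood of $v$, and let $\deg v=|\mathcal N(v)|$. The goal $D$ is uniform on $\mathcal V$, so the average degree is $\mathbb E\deg D$. The noise level is $\varepsilon\in(0,1)$.

**Agent trajectory and strategy.** The agent starts at $X_0=x_0$. At time $t$ she selects a neighbor of $X_t$, using $D$, her history and private randomness. An independent variable $B_t$ equals $1$ with probability $1-\varepsilon$, and $0$ otherwise. If $B_t=1$, then $X_{t+1}$ is the selected vertex. If $B_t=0$, it is uniform on $\mathcal N(X_t)$.

Let $T=\inf\{t\ge1:X_t=D\}$. There is a horizon $K\in\mathbb N\cup\{\infty\}$, and an agent who has not arrived by time $K$ is placed at $D$ at time $K+1$. The delay is $\mathbb ET$.

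**Prediction risk.** The adversary knows the network and the strategy. He observes the trajectory up to time $K$ and outputs $\hat D$. The risk is
$$
\sup_{\hat D}\mathbb P(\hat D=D)+\mathbb P(T>K).
$$
For $w<\infty$ and $q\in(0,1]$, the pair $(w,q)$ is *achievable* on $G$ if some strategy has delay at most $w$ and risk at most $q$. The minimax risk $\mathcal Q_G(w)$ is the infimum of such $q$.

**Network design.** For $K=\infty$, let $\mathcal Q_d(w)$ be the infimum of $\mathcal Q_G(w)$ over networks of average degree at most $d$.

### 2.1 Notation

We write $\delta=1-\varepsilon$ and $z_+=\max\{z,0\}$. The letter $c$ denotes a positive absolute constant.

## 3 Main Results

The first theorem extends the lower bound for the complete graph to all networks, up to a constant.

**Theorem 1.** *Let $q\le\min\{\delta,1/4\}$ and $K\ge2/q$. If $(w,q)$ is achievable on some network, then*
$$
w\ge\frac1{2q}+\frac12+c\,\frac{\varepsilon q}{\delta^2}.
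$$

This overhead vanishes as $q\to0$. On a sparse network there is a second source of overhead, which grows.

**Theorem 2.** *Suppose that $(w,q)$ is achievable, with any horizon, on a network of average degree at most $d$. Let $\theta=d\ln(1/\varepsilon)$.*

*(a) We have*
$$
w\ge\frac1{2q}+\frac12+\frac{\varepsilon}{4q\theta}\left(1-16q-40\,\theta^{-1/7}\right).
$$

*(b) If $q\le1/64$, then*
$$
w\ge\frac1{2q}+\frac12+\frac cq\min\left\{1,\frac{\varepsilon}{\delta d}\right\}.
$$

We state the upper bounds for $K=\infty$. A finite horizon adds at most $w/K$ to the risk, by Markov's inequality.

**Theorem 3.** *Let $d\ge4$ be an integer.*

*(a) For every $q\in(0,1]$, there are arbitrarily large networks of average degree at most $d$ on which $(w,q)$ is achievable with*
$$
w=\frac1{2q}\left(1+\frac{\varepsilon}{\delta\lfloor d/2\rfloor}\right)+\frac7{\delta^3}.
$$

*(b) For every $\zeta>0$ and all sufficiently large $w$, there are arbitrarily large networks $G$ of average degree at most $d$ with*
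$$
2w\,\mathcal Q_G(w)\le\frac d{d-2}\left(1+\frac{\varepsilon}{\varepsilon+2\delta(d-2)}\right)+\zeta .
$$

Together, Theorems 2 and 3 describe the best design.

**Corollary 1.** *Let $d\ge4$ be an integer. Let $\kappa(\varepsilon,d)$ denote either the lower or the upper limit of $2w\,\mathcal Q_d(w)$ as $w\to\infty$.*

*(a) With absolute implied constants, $\kappa(\varepsilon,d)=1+\Theta(\min\{1,\varepsilon/(\delta d)\})$.*

*(b) If $\varepsilon\to1$ and $\delta d\to\infty$, then*
$$
\kappa(\varepsilon,d)=1+\frac{1+o(1)}{2(1-\varepsilon)d}.
$$

*(c) Fix $\varepsilon$ and let $d=d(w)$. Then $\mathcal Q_d(w)=1/(2w-O(1))$ as $w\to\infty$ if and only if $d=\Omega(w)$.*

## 4 Related Work

Tsitsiklis and Xu (2018) introduced the noiseless Goal Prediction Game and proved the lower bound $1/(2w+1)$ on the risk. Our Lemma 4 applies their counting idea to a selected subsequence of the trajectory. The closest work is Erturk and Xu (2019), whose Theorem 3 concerns the design problem studied here. We know of no earlier noise-dependent lower bound on the overhead that covers all networks and arbitrarily small risk.

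The agent's motion is the biased random walk of Azar et al. (1996), in the history-dependent form studied by Haslegrave, Sauerwald and Sylvester (2022). Recent work on this process includes Olesker-Taylor, Sauerwald and Sylvester (2024) and Bukh and Dubroff (2026). That literature studies stationary probabilities, hitting times and cover times, with no secret to protect.

Two of our arguments express the fact that a random walk cannot visit a prescribed set efficiently. Benjamini, Gurel-Gurevich and Morris (2013) and Dubroff and Kahn (2021) prove strong forms of this for covering a whole graph. Tracking accumulated transition probabilities with a supermartingale, as we do in Section 9.3, is a device used by Dubroff and Kahn, who credit it to Aldous. Our strategies are based on the classical Doob transform.

## 5 Conditioned-Walk Strategies

Both designs divide the vertices into groups. Each group has a *reference walk* that does not depend on the goal. The agent follows the reference walk of her goal's group, modified so that it is sure to visit the goal.

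At a vertex $x$, the agent can realize any distribution that gives each neighbor probability at least $\varepsilon/\deg x$. Sometimes she wants a distribution $p$ on a subset $\mathcal N'\subset\mathcal N(x)$, with $p\ge\varepsilon/|\mathcal N'|$. She then gives each unwanted neighbor probability $\varepsilon/\deg x$ and divides the rest in proportion to $p$. This is feasible because the rest is at least $|\mathcal N'|/\deg x$.

If she lands on an unwanted neighbor, she returns by a fixed rule and tries again. We call this a *detour*. Detours have the same law for every $p$, so they do not affect likelihood ratios within a group.

**Definition 1 (Corridor network).** A *block* is a set of $m$ vertices. There is a central block $U_0$ containing $x_0$, and there are $J$ corridors. Each corridor has its own blocks $U_1,\dots,U_N$, with all edges between $U_{j-1}$ and $U_j$ for $1\le j\le N$. Each corridor is a group. Let $r_+=(1+\delta)/2$ and $r_-=\varepsilon/2$.

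The reference walk of a corridor moves from $U_0$ to $U_1$. From $U_j$ with $0<j<N$, it moves up with probability $r_+$ and down with probability $r_-$. At $U_N$ it finishes with probability $\delta$, and otherwise moves down. The vertex in each block is uniform.

An agent with $D\in U_i$, $i\ge1$, makes three changes until she reaches $D$.

1. She never finishes.
2. From $U_j$ with $0<j<N$ and $j\ne i$, she moves toward $U_i$ with probability $r_+$. From $U_i$ with $i<N$, both directions have probability $1/2$.
3. On entering $U_i$, she lands on $D$ with probability $\delta+\varepsilon/m$, and on each other vertex with probability $\varepsilon/m$.

Detours occur only at $U_0$. During a detour she aims downward until she is back in $U_0$, all of whose vertices have the same neighbors.

**Definition 2 (Room network).** Let $k=d-2$, and let $H$ be a $k$-regular graph of large girth on $M$ vertices. A *room* is a copy of $H$ together with an *apex* adjacent to all its vertices. The network has $J$ groups of $N$ rooms, and a vertex $x_0$ adjacent to every apex. An *excursion* is a simple random walk in a room, from the apex until its return. Set
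$$
\beta=\frac{\delta k}{\varepsilon},\qquad \pi=\frac kM,\qquad b=\lfloor\sqrt M\rfloor,\qquad \rho=(1+\beta\pi)^{-b}.
$$

The reference walk of a group proceeds in rounds, with all $N$ rooms initially open. In each round it visits the open rooms in a fixed order and makes $b$ excursions in each. After the round, each open room stays open independently with probability $\rho$. The walk finishes when no room is open. It travels between rooms, and returns from detours, by aiming along shortest paths.

Let $D=v$ lie in a copy of $H$, and let $\pi_v$ be the probability that an excursion visits $v$. Until one of her excursions visits $v$, the agent keeps its room open and draws her excursions there from the law with density
$$
\frac{1+\beta\,\mathbb I(\text{the excursion visits }v)}{1+\beta\pi_v}\tag{3}
$$
relative to an ordinary excursion. If $D$ is an apex, she follows the reference walk.

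In both designs, a finished walk continues as a simple random walk on $G$. An agent whose goal belongs to no group aims directly at it.

### 5.1 Interpretation

The corridor walk visits each block about $1/\delta$ times, which gives every decoy the near misses it needs. It wastes little time near its ends, so it suits the regime of bounded overhead.

The room walk also controls the order of the decoys. Those with few near misses cause few revisits, and they come in the early rounds. The expensive decoys come late, when the agent has probably arrived already. This ordering produces the constant $1/2$.

## 6 Discussion

Our networks contain hubs, whereas those of Erturk and Xu are regular. Unbounded degrees cannot be avoided when $w$ is fixed and $n\to\infty$, because half of the vertices must lie within distance $2w$ of $x_0$. The term $7/\delta^3$ in Theorem 3(a) is larger than their additive term, and we have not optimized it.

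Several questions remain. We do not know whether the complete graph is exactly optimal among large networks. For fixed $\varepsilon$ and $d\to\infty$, our bounds place $d(\kappa-1)$ between $\varepsilon/(2\ln(1/\varepsilon))$ and $\min\{2\varepsilon/\delta,\ \varepsilon/(2\delta)+2\}$, which agree to first order only as $\varepsilon\to1$. When $\delta d$ stays bounded, we determine $\kappa-1$ only up to constants.

## 7 Proof Overview

Section 8 bounds the risk of each strategy through its likelihood ratio against the reference walk, and then computes the delay.

Section 9 proves the lower bounds. Theorem 1 examines the last $1/\delta$ steps before time $1/q$. With constant probability they are all random, and they then miss a constant fraction of the remaining candidates. Theorem 2 makes the argument of Section 1.1 precise. Its main ingredient is Proposition 1, which shows that an efficient agent usually arrives by an intended step from a newly visited vertex. Two random walk lemmas are proved in the Appendix.

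## 8 Proofs of Upper Bounds

**Lemma 1.** *Suppose that all but $n_0$ vertices are divided into groups of size $g$, and that $T<\infty$ almost surely. Suppose that each group has a law $\mu$ on trajectories with $\mathbb P(\,\cdot\mid D=v)\le\Lambda\mu$ for every $v$ in the group. Then the risk is at most $\Lambda/g+n_0/n$.*

*Proof.* Within a group, $\sum_v\mathbb P(\hat D=v\mid D=v)\le\Lambda\sum_v\mu(\hat D=v)\le\Lambda$. There are at most $n/g$ groups. ∎

It suffices to bound the likelihood ratio for a record that also includes the decisions to finish and to close rooms.

### 8.1 Corridor Networks: Theorem 3(a)

Take $m=\lfloor d/2\rfloor$. The network has $JNm^2$ edges and $JNm+m$ vertices, so its average degree is less than $2m\le d$.

The agent gives every neighbor probability at least $\varepsilon/(2m)$ at an interior block. At $U_0$ and $U_N$, she gives every wanted neighbor probability at least $\varepsilon/m$. Her strategy is therefore feasible.

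*Prediction risk.* Let $D\in U_i$ with $i\ge1$. Up to the first entry into $U_i$, the sequence of blocks has the reference law. An entry that misses $D$ contributes a factor $\varepsilon$ to the likelihood ratio. The following trip from $U_i$ back to $U_i$ contributes at most $1/\varepsilon$:

- On a downward trip, the first step has ratio $1/\varepsilon$, also when $i=N$. All later steps have ratio $1$.
- On an upward trip, the first step has ratio $1/(2r_+)$. Each later upward step has ratio $r_-/r_+$, and each downward step has ratio at most $r_+/r_-$. After the first step there is one more downward than upward step. The product is at most $1/(2r_-)=1/\varepsilon$.

The entry that hits $D$ contributes $\delta m+\varepsilon$, and the two laws agree afterward. By Lemma 1, the risk is at most
$$
\frac{\delta+\varepsilon/m}{N}+\frac mn .\tag{4}
$$

*Delay.* First ignore detours. Outside $U_i$, the block index drifts toward $i$ at rate at least $\delta$. The first entry therefore takes at most $i/\delta$ steps on average. The mean number of further trips is at most $1/\delta$, and each has mean length at most $1+1/\delta\le2/\delta$.

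Next we count departures from $U_0$. By the gambler's ruin formula, a departure reaches $U_i$ before returning with probability at least $1-r_-/r_+\ge\delta$. Hence there are at most $1/\delta$ departures on average before the first entry. The mean number during a later trip is the ratio of the stationary weights of $0$ and $i$ in the block chain, which is at most $(r_-/r_+)^{i-1}\le1$. The total mean is at most $2/\delta$.

Each departure causes at most $1/\delta$ detours on average, each of mean length at most $2/\delta$. Thus
$$
\mathbb E(T\mid D)\le\frac i\delta+\frac2{\delta^2}+\frac4{\delta^3}.
$$
A goal in $U_0$ takes mean time at most $2/\delta^2$, since each return to $U_0$ hits it with probability at least $\delta$. Averaging over goals gives $\mathbb ET\le(N+1)/(2\delta)+6/\delta^3$.

Take $N=\lfloor(\delta+\varepsilon/m)/q\rfloor+1$. Then Eq. (4) is at most $q$ for all large $J$, and the delay is as claimed. ∎

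### 8.2 Room Networks: Theorem 3(b)

For every $k\ge2$, there are finite $k$-regular graphs of arbitrarily large girth (Erdős and Sachs, 1963). Disjoint copies make $M$ as large as we wish. Each room accounts for $M+1$ vertices and $Mk/2+M+1$ edges, so the average degree is at most $k+2=d$.

Let $F_v(x)$ be the probability that a simple random walk in a room, started at $x$, visits $v$ before the apex. Thus $F_v(v)=1$, and $F_v$ vanishes at the apex. The following lemma is proved in Appendix A.1.

**Lemma 2.** *If the girth of $H$ is large enough in terms of $k$, then $F_v(x)\le1/k$ for all $x\ne v$, and $k/M\le\pi_v\le(k+1)/M$.*

*Feasibility.* Under Eq. (3), and before $v$ is visited, a step from $x\in H$ to a neighbor $y$ has probability
$$
\frac1{k+1}\cdot\frac{1+\beta F_v(y)}{1+\beta F_v(x)}\ge\frac1{k+1}\cdot\frac1{1+\beta/k}=\frac{\varepsilon}{k+1}.
$$
The same calculation at the apex, with $\pi_v$ in place of $F_v(x)$, gives at least $\varepsilon/M$ once $M\ge k(k+1)$. After $v$ is visited, the steps are uniform.

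*Prediction risk.* An unsuccessful round contributes $(1+\beta\pi_v)^{-b}$ to the likelihood ratio through its excursions. It contributes $1/\rho$ because the room is kept open. The product is at most $1$, since $\pi_v\ge\pi$. The successful round contributes at most $1+\beta$. For all large $J$, Lemma 1 bounds the risk by
$$
\frac{1+\beta}{N(M+1)}+\frac1n\le\frac{1+\beta}{NM}.\tag{5}
$$

*Delay.* An ordinary excursion has mean length $k+2$. From any vertex, three consecutive intended steps suffice to reach any given apex, so travel takes mean time at most $3/\delta^3$. There is on average at most $1/M$ of a detour per excursion. A visit to a room, including travel and detours, therefore has mean duration at most
$$
\ell=b(k+2)+7/\delta^3 .
$$
In the goal's room the bound is $(1+\beta)\ell$, since the density (3) is at most $1+\beta$.

The agent's excursions in a round all miss $v$ with probability at most
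$$
\sigma=\left(\frac{1-\pi}{1+\beta\pi}\right)^b,
$$
independently of which other rooms are open. Each other room is open in round $j+1$ with probability $\rho^j$. Hence
$$
\mathbb ET\le\ell\sum_{j\ge0}\sigma^j\left(N\rho^j+1+\beta\right)=\frac{N\ell}{1-\rho\sigma}+\frac{(1+\beta)\ell}{1-\sigma}.\tag{6}
$$
This bound also covers the apexes, which are reached in the first round, and the goal $x_0$.

Fix $M$, and let $N$ be the largest integer for which Eq. (6) is at most $w$. By Eq. (5), as $w\to\infty$,
$$
2w\,\mathcal Q_G(w)\le\frac{2(1+\beta)\ell}{M(1-\rho\sigma)}+o(1).
$$
As $M\to\infty$, we have $\ell\sim b(k+2)$ and $1-\rho\sigma\sim(1+2\beta)bk/M$. The main term tends to
$$
\frac{k+2}k\left(1+\frac1{1+2\beta}\right),
$$
which is the constant in the theorem. ∎

## 9 Proofs of Lower Bounds

Fix a strategy with finite delay and risk at most $q$. Write
$$
\Delta=\mathbb ET-\frac1{2q}-\frac12 .
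$$

### 9.1 Lower Bound in Theorem 1

Let $p_j=\mathbb P(T=j)$ and $R(j)=\mathbb P(T>j)$. We have $p_j\le q$ for all $j$, because the adversary can guess $X_j$ and the risk includes $\mathbb P(T>K)$. The sum $\sum_jp_j(R(j-1)+R(j))$ telescopes to $1$, so
$$
\Delta=\sum_{j\ge1}\left(1-\frac{p_j}q\right)\frac{R(j-1)+R(j)}2 .\tag{7}
$$
All terms are nonnegative. We need the following lemma, proved in Appendix A.2.

**Lemma 3.** *Let $S(x)$ be the set of vertices other than $x$ that a simple random walk from $x$ visits within $L$ steps with probability at least $39/40$. Then $|S(x)|\le\frac56(L+1)$.*

**Case 1: $\delta<1/22$.** Let $L=\lceil1/\delta\rceil-1\ge22$, let $s=\lceil1/q\rceil\le K$, and let $t=s-L\ge1$. Then $R(t)\ge1-qt\ge q(L-1)$.

For each $i$, the adversary can guess the $i$th element of $S(X_t)$. Hence $\mathbb P(D\in S(X_t))\le\frac56(L+1)q$, and
$$
\mathbb P\big(T>t,\ D\notin S(X_t)\big)\ge\frac{q(L-11)}6\ge\frac{qL}{12}.
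$$
On this event, the next $L$ steps are all random with probability $\varepsilon^L\ge1/4$. They then miss $D$ with probability at least $1/40$. Thus $R(s)\ge qL/1920$.

Also $\sum_{j\le s}(1-p_j/q)=s-(1-R(s))/q\ge R(s)/q$. Eq. (7) now gives $\Delta\ge R(s)^2/q\ge cq/\delta^2$.

**Case 2: $\delta\ge1/22$.** It suffices to prove $\Delta\ge\varepsilon q/16$. If $K<\infty$ and $R(K)\ge\varepsilon q/4$, then Eq. (7) gives $\Delta\ge(K-1/q)R(K)\ge\varepsilon q/4$.

Otherwise, let $j\le K$ be the first index with $R(j)<\varepsilon q/4$. Since $R(2)\ge1/2$, we have $j\ge3$. On $\{T>j-1\}$, the vertex $X_{j-1}$ has the neighbor $X_{j-2}\ne D$, so a random step misses $D$ with probability at least $1/2$. Hence $R(j)\ge\frac\varepsilon2R(j-1)$, and $p_j\le R(j-1)<q/2$. The $j$th term of Eq. (7) is at least $R(j-1)/4\ge\varepsilon q/16$. ∎

### 9.2 Lower Bound in Theorem 2

**Lemma 4.** *Suppose that some times $t\ge1$ are marked, and that for $t\le K$ the mark is determined by $X_0,\dots,X_t$. Let $\alpha=\mathbb P(T\text{ is marked})$. Then*
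$$
\mathbb E\,\#\{t\le T:t\text{ marked}\}\ge\frac{\alpha^2}{2q}+\frac\alpha2,
\qquad
\mathbb E\,\#\{t<T:t\text{ marked}\}\ge\frac{(\alpha-q)_+^2}{2q}.
$$

*Proof.* Let $a_j$ be the probability that $T$ is the $j$th marked time. The adversary can guess the vertex occupied at that time, and the risk includes $\mathbb P(T>K)$. Hence $a_j\le q$. With $s_j=a_1+\dots+a_j\le qj$,
$$
\alpha^2=\sum_ja_j(s_{j-1}+s_j)\le q\sum_j(2j-1)a_j .
$$
The expected count in the first claim is at least $\sum_jja_j$, which proves it. Subtracting $\alpha$ gives the second. ∎

Let $V_t=\{X_1,\dots,X_t\}$. Call a time $1\le t\le K$ a *revisit* if $X_t\in V_{t-1}$, and call all other positive times *fresh*. Let $W$ be the number of revisits before $T$. Marking the fresh times in Lemma 4 gives
$$
\Delta\ge\mathbb EW.\tag{8}
$$

For $1\le t<K$, define the visited fraction of the current neighborhood,
$$
f_t=\frac{|\mathcal N(X_t)\cap V_t|}{\deg X_t},
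$$
and set $f_t=0$ at other times. Whatever the agent selects, time $t+1$ is a revisit with conditional probability at least $\varepsilon f_t$. Apply Lemma 4 to the times with $f_t>y$, and integrate over $y$. This yields
$$
\mathbb EW\ge\varepsilon\,\mathbb E\sum_{t<T}f_t\ge\frac{\varepsilon}{2q}\int_0^\infty\big(\mathbb P(f_T>y)-q\big)_+^2\,dy.\tag{9}
$$

It remains to show that many neighbors of the goal have been visited by time $T$. Call the arrival *deliberate* if $2\le T<K$, time $T-1$ is fresh, and $B_{T-1}=1$. The next result is proved in Section 9.3.

**Proposition 1.** *Let $0<\eta\le1$. If $\mathbb ET\le2/q$ and $\mathbb EW\le\varepsilon\eta^7/(2q)$, then the arrival is deliberate with probability at least $1-3q-10\eta$.*

*Proof of Theorem 2(a).* If $\theta<1$, the claim follows from $\Delta\ge0$. Otherwise set $\eta=\theta^{-1/7}$. If $\mathbb ET>2/q$, then $\Delta>1/q$. If $\mathbb EW>\varepsilon/(2q\theta)$, then Eq. (8) suffices. We may therefore assume that Proposition 1 applies.

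Fix $y\ge0$, condition on $D$, and put $j=\lfloor y\deg D\rfloor$. List the fresh times $t<K$ at which $X_t\in\mathcal N(D)$. These are stopping times. Hence, with probability at least $\varepsilon^j\ge\varepsilon^{y\deg D}$, none of the first $j$ of them has $B_t=1$.

On this event, a deliberate arrival requires at least $j+1$ such times. They occur at distinct neighbors of $D$, so $f_T>y$. Put $\gamma=4q+10\eta$. By Proposition 1 and Jensen's inequality,
$$
\mathbb P(f_T>y)-q\ge\mathbb E\,\varepsilon^{y\deg D}-\gamma\ge e^{-\theta y}-\gamma .
$$
Since $(z-\gamma)_+^2\ge z^2-2\gamma z$ for $z\ge0$, Eqs. (8) and (9) give
$$
\Delta\ge\frac{\varepsilon}{2q}\left(\frac1{2\theta}-\frac{2\gamma}\theta\right)=\frac{\varepsilon}{4q\theta}(1-16q-40\eta).\qquad∎
$$

*Proof of Theorem 2(b).* Suppose that $\varepsilon\ge1/2$. Part (a) remains valid if $d$ is increased. It therefore gives $\Delta\ge\varepsilon/(8q\max\{\theta,160^7\})$. This suffices, because $\theta\le2\delta d$.

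Suppose that $\varepsilon<1/2$. With probability at least $1/2-2q$, we have both $\deg D<2d$ and $2\le T<K$. Then $X_{T-1}$ is a visited neighbor of $D$, so $f_T>1/(2d)$. Eqs. (8) and (9) give $\Delta\ge\varepsilon(1/2-3q)^2/(4qd)$. This suffices, because $\delta>1/2$. ∎

### 9.3 Proof of Proposition 1

Let $\phi=\eta^5/2$. We first discard three events.

1. We have $\mathbb P(T\le2\text{ or }T\ge K)\le3q$.
2. Mark the times that follow a revisit. There are $W$ of them up to $T$. By Lemma 4, time $T-1$ is a revisit with probability at most $\sqrt{2q\,\mathbb EW}\le\eta$.
3. Mark the times $t$ with $f_{t-1}>\phi$. By the first inequality in Eq. (9), their expected number up to $T$ is at most $\mathbb EW/(\varepsilon\phi)\le\eta^2/q$. By Lemma 4, $\mathbb P(f_{T-1}>\phi)\le2\eta$.

Call $t$ *clean* if $2\le t<K$, it is fresh, and $f_t\le\phi$. At a clean time, $X_{t-1}$ is a visited neighbor, so
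$$
\deg X_t\ge1/\phi.\tag{10}
$$
It remains to prove that $\mathbb P(T-1\text{ is clean},\ B_{T-1}=0)\le7\eta$.

Let $\mathcal F_t$ be generated by $D$, the agent's private randomness, $X_0,\dots,X_t$ and $B_0,\dots,B_{t-1}$. For $1\le t<K$, put
$$
\xi_t(v)=\frac{\varepsilon}{\deg X_t}\,\mathbb I\big(v\in\mathcal N(X_t)\setminus V_t\big).
$$
This is the probability, given $\mathcal F_t$, that the next step is random and visits $v$ for the first time. For any events $E_t\in\mathcal F_t$,
$$
\sum_{1\le t<K}\mathbb P(T=t+1,\ B_t=0,\ E_t)=\mathbb E\sum_{1\le t<K}\xi_t(D)\,\mathbb I(E_t).\tag{11}
$$
Define the *exposure* of $v$ and the set of exposed neighbors by
$$
A_t(v)=\sum_{1\le s<t}\xi_s(v),\qquad S_t=\{v\in\mathcal N(X_t):A_t(v)\ge\eta\}.
$$
Both are determined by $X_0,\dots,X_t$. We divide the random arrivals from a clean time $t$ into three cases.

**Case 1: $A_t(D)<\eta$.** By Eq. (10), each term $\xi_t(D)$ in this case is at most $\phi$. It is added to an exposure that is still below $\eta$. These terms therefore sum to at most $\eta+\phi\le2\eta$ on every trajectory. By Eq. (11), this case has probability at most $2\eta$.

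**Case 2: $D\in S_t$ and $|S_t|\le\eta^3\deg X_t$.** Let
$$
\Pi_t=\max_v\mathbb P(D=v\mid X_0,\dots,X_t).
$$
This is a submartingale in the filtration of the trajectory, with $\mathbb E\Pi_t\le q$ for $t\le K$. By Doob's inequality, it exceeds $q/\eta$ at some $t\le K$ with probability at most $\eta$. By Markov's inequality, $T>1/(\eta q)$ with probability at most $2\eta$.

Outside these two events, we need only consider $t<1/(\eta q)$ with $\Pi_t\le q/\eta$. Conditioning on $X_0,\dots,X_t$ shows that each such $t$ contributes at most $\eta^3\cdot q/\eta$ to Eq. (11). The sum is at most $\eta$, so this case has probability at most $4\eta$.

**Case 3: $|S_t|>\eta^3\deg X_t$.** Here the neighborhood of $X_t$ has received much exposure but few visits. We show that this is unlikely for each fixed vertex $u$.

Let $C_t=\sum_{v\in\mathcal N(u)}A_t(v)$. Let $Y_t$ count the times $1\le s<t$ with $B_s=0$ and $X_{s+1}\in\mathcal N(u)\setminus V_s$. Given $\mathcal F_t$, the increment $Y_{t+1}-Y_t$ is Bernoulli with mean $C_{t+1}-C_t$. Since $1-z/2\le e^{-z/2}$, the process
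$$
\Gamma_t=2^{-Y_t}e^{C_t/2}
$$
is a nonnegative supermartingale with $\Gamma_1=1$. Conditionally on $D$, it ever reaches $1/\eta$ with probability at most $\eta$.

Suppose that Case 3 holds at a clean time $t$ with $X_t=u$. Then $C_t\ge\eta^4\deg u$ and $Y_t\le f_t\deg u\le\phi\deg u$. By Eq. (10),
$$
\ln\Gamma_t\ge\left(\frac{\eta^4}2-\phi\right)\deg u=\left(\frac1\eta-1\right)\phi\deg u\ge\ln\frac1\eta .
$$
So, conditionally on $D$, such a time exists with probability at most $\eta$.

Each $u$ is occupied at no more than one fresh time. Since $D$ is uniform, Eq. (11) bounds the probability of this case by
$$
\frac1n\sum_{v}\sum_{u\in\mathcal N(v)}\frac{\eta}{\deg u}=\frac\eta n\sum_u\frac{\deg u}{\deg u}=\eta .
$$
The three cases total at most $7\eta$. ∎

### 9.4 Proof of Corollary 1

By Theorem 3(a), $\mathcal Q_d(w)\to0$ as $w\to\infty$. Letting $q$ decrease to $\mathcal Q_d(w)$ in Theorem 2 gives
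$$
\kappa-1\ge\max\left\{2c\min\left\{1,\frac\varepsilon{\delta d}\right\},\ \frac{\varepsilon}{2\theta}\left(1-40\,\theta^{-1/7}\right)\right\}.
$$
Theorem 3(a) gives $\kappa-1\le3\varepsilon/(\delta d)$, and Theorem 3(b) gives $\kappa\le4$. This proves (a).

In the regime of (b), we have $\theta\sim\delta d\to\infty$ and $1/d=o(1/(\delta d))$. The second lower bound then matches Theorem 3(b).

For (c), sufficiency follows from Theorem 3(a). Conversely, if $1/\mathcal Q_d(w)=2w-O(1)$, then Theorem 2(b) shows that $w\min\{1,\varepsilon/(\delta d)\}$ is bounded. Hence $d=\Omega(w)$. ∎

## References

Azar, Y., Broder, A. Z., Karlin, A. R., Linial, N., and Phillips, S. (1996). Biased random walks. *Combinatorica*, 16, 1–18.

Benjamini, I., Gurel-Gurevich, O., and Morris, B. (2013). Linear cover time is exponentially unlikely. *Probability Theory and Related Fields*, 155, 451–461.

Bukh, B. and Dubroff, Q. (2026). Faster random walks via infrequent steering. arXiv:2605.18712.

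Dubroff, Q. and Kahn, J. (2021). Linear cover time is exponentially unlikely. arXiv:2109.01237.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12, 251–257.

Erturk, M. S. and Xu, K. (2019). Anonymous stochastic routing. arXiv:1911.08875 (revised 2020).

Haslegrave, J., Sauerwald, T., and Sylvester, J. (2022). Time dependent biased random walks. *ACM Transactions on Algorithms*, 18(2). arXiv:2006.02475.

Olesker-Taylor, S., Sauerwald, T., and Sylvester, J. (2024). Time-biased random walks and robustness of expanders. arXiv:2412.13109.

Tsitsiklis, J. N. and Xu, K. (2018). Delay-predictability trade-offs in reaching a secret goal. *Operations Research*, 66(2), 587–596.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Consider the walk on the infinite $k$-regular tree that moves to each neighbor with probability $1/(k+1)$, and is otherwise killed. The polynomial $(k-1)z^2-(k+1)z+1$ equals $1$ at $z=0$ and $-1/k^2$ at $z=1/k$. It therefore has a root $z\in(0,1/k)$. The function $x\mapsto z^{\operatorname{dist}(x,v)}$ is harmonic off $v$ for this walk. Hence the walk hits $v$ from any $x\ne v$ with probability at most $z$.

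If the girth of $H$ exceeds $2g+1$, the first $g$ steps in a room can be coupled with the tree walk, treating a move to the apex as killing. Thus $F_v(x)\le z+(k/(k+1))^g\le1/k$ for large $g$.

An excursion spends $k+1$ time steps in $H$ on average. By regularity, it visits $v$ on average $(k+1)/M$ times. From $v$, the probability of returning before the apex is
$$
r=\frac1{k+1}\sum_{y\in H,\ y\sim v}F_v(y)\le\frac1{k+1}.
$$
Therefore $\pi_v=(1-r)(k+1)/M$ lies between $k/M$ and $(k+1)/M$. ∎

### A.2 Proof of Lemma 3

Write $S=S(x)$. For each $u\in S$, sample an independent uniform neighbor $e(u)$ in advance, and use it for the first departure from $u$. Let $S'$ be the set of vertices in $S$ of degree at least $2$. Let $Z$ be the number of vertices of $S$ visited in $L$ steps.

At least $Z-1$ of the steps are first departures from $S$, so at most $L-Z+1$ are of another kind. A departure from $S\setminus S'$ returns to a vertex already visited. Every visited vertex of $S$ therefore belongs to $e(S')$ or is first entered by a step of the other kind. Hence
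$$
2Z\le|S\cap e(S')|+L+1 .
$$

Put $h(v)=\sum_{u\in S'\cap\mathcal N(v)}1/\deg u$, so that $\sum_{v\in S}h(v)\le|S|$. Since $1-z\ge4^{-z}$ on $[0,1/2]$, we have $\mathbb P(v\notin e(S'))\ge4^{-h(v)}$. Jensen's inequality gives $\mathbb E|S\cap e(S')|\le\frac34|S|$.

On the other hand, $\mathbb EZ\ge\frac{39}{40}|S|$. Thus $\left(\frac{39}{20}-\frac34\right)|S|\le L+1$, which is the claim. ∎
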